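# IDEAL DENOISING IN SUB-GAUSSIAN NOISE BY ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrando and Pyke extended the best-basis oracle inequality of Donoho and Johnstone to strict sub-Gaussian noise. We give a short, elementary proof of their theorem. We round the estimation errors away from zero to multiples of the threshold, after which a one-dimensional tail bound and a geometric series suffice. No estimate for the norm of projected noise is needed. The estimator, threshold and confidence level are unchanged, and the constant obtained is never larger than theirs.

**Key words:** Signal denoising. Best basis. Oracle inequalities. Hard thresholding. Sub-Gaussian noise.

## 1. Introduction

Suppose that a signal $s\in\mathbb R^n$ is observed in noise and that a library $\mathcal L$ of orthonormal bases is available. One selects a basis from the data and thresholds the coefficients in that basis. The resulting estimate $\hat s^\star$ should satisfy, with high probability,

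$$\|\hat s^\star-s\|^2\le c\,\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B),\tag{1}$$

where $\mathcal R(s,\mathcal B)$ is the risk of an oracle that knows which coefficients in $\mathcal B$ are worth keeping. Donoho and Johnstone [1] proved (1) for Gaussian noise, with $c$ logarithmic in the number of library vectors. Ferrando and Pyke [2] proved it for strict sub-Gaussian noise, with better parameters and a confidence level that increases with the complexity of the signal.

Both proofs bound the projection of the noise on subspaces spanned by library vectors. For this purpose [1] uses Gaussian concentration, and [2] uses an exponential moment inequality for quadratic forms from [3] (see also [4]). The model selection literature [5, 6, 7] follows the same plan. The simplest version we know is the treatment of the BIC estimator by Rigollet and Hütter [6], where the bound on each subspace comes from a net of its unit ball.

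This paper proves the theorem of [2] without that step. We replace $\hat s^\star$, in the analysis only, by a point of a grid centered at the unknown signal, with mesh equal to the threshold. The entropy used to select the basis already pays for this rounding. Since we round away from the signal, the error can only grow, and it dominates the number of grid steps taken. A single sum over the grid then accounts for all bases, all supports and all coefficient values. Passing to a countable set of candidates is an idea of Barron and his coauthors [8, 9, 10]; Section 5 details what is borrowed.

Section 2 recalls the algorithm and the known theorems, and Section 3 gives the hypothesis on the noise. The proof is in Section 4. It uses two routine facts, each verified in a few lines in the appendices, and no result from the literature.

## 2. The Algorithm and Known Results

The data are $y=s+z$, where $s\in\mathbb R^n$ is deterministic and $z$ is noise of level $\sigma>0$. Let $\mathcal M$ be the finite set of vectors occurring in the bases of $\mathcal L$, and let $M=\#\mathcal M$. For $x\in\mathbb R^n$ and $v\in\mathcal M$ write $x_v=\langle x,v\rangle$. The oracle risks are

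$$\mathcal R(s,\mathcal B)=\sum_{v\in\mathcal B}\min(s_v^2,\sigma^2),\qquad \mathcal R^\star(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B).$$

Given $\Lambda>0$, define the entropy, the empirical best basis and the estimate by

$$\mathcal E(x,\mathcal B)=\sum_{v\in\mathcal B}\min(x_v^2,\Lambda),\qquad 
\hat{\mathcal B}\in\arg\min_{\mathcal B\in\mathcal L}\mathcal E(y,\mathcal B),\qquad 
\hat s^\star=\sum_{v\in\hat{\mathcal B},\ y_v^2>\Lambda}y_v\,v.$$

Let $N(t)$ be the least number of nonzero coordinates of $t$ in a basis of $\mathcal L$. The complexity functional is

$$K(t,x)=\|t-x\|^2+\Lambda N(t).$$

Minimizing coordinate by coordinate (Appendix B) gives

$$\min_{t\in\mathbb R^n}K(t,x)=\min_{\mathcal B\in\mathcal L}\mathcal E(x,\mathcal B).\tag{2}$$

Fix a minimizer $s^o$ of $K(\cdot,s)$ and set $j_0=\max(N(s^o),1)$. Ties in the choices of $\hat{\mathcal B}$ and $s^o$ may be broken in any way.

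**Theorem 1** (Donoho and Johnstone [1]). *Let $z$ have independent $\mathcal N(0,\sigma^2)$ coordinates, let $\lambda'>8$, and let $\Lambda=\lambda'^2\sigma^2(1+\sqrt{2\log M})^2$. With probability greater than $1-e/M$,*

$$\|\hat s^\star-s\|^2\le\frac{\lambda'}{\lambda'-8}\,\frac{\Lambda}{\sigma^2}\,\mathcal R^\star(s,\mathcal L).$$

Our target is the following result.

**Theorem 2** (Ferrando and Pyke [2, Theorem 3]). *Let $z$ be strict sub-Gaussian white noise (Definition 1). Suppose that $1+5\log M\le M$, let $\lambda>2$, and let $\Lambda=4\lambda\sigma^2(1+5\log M)$. With probability greater than $1-e/M^{j_0}$,*

$$\|\hat s^\star-s\|^2\le\frac{2\lambda}{\lambda-2}\min_{\mathcal B\in\mathcal L}\mathcal E(s,\mathcal B)\le\frac{2\lambda}{\lambda-2}\,\frac{\Lambda}{\sigma^2}\,\mathcal R^\star(s,\mathcal L).$$

In [2] the quantities $M$, $\Lambda$ and $\Lambda/\sigma^2$ are written $M_n$, $\Lambda_n$ and $\delta_n(\lambda)$.

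## 3. Sub-Gaussian Noise

**Definition 1** ([2, 3]). A random vector $z$ with covariance operator $B$ is *strictly sub-Gaussian* if $\mathbb E\,e^{\langle u,z\rangle}\le e^{\langle Bu,u\rangle/2}$ for all $u\in\mathbb R^n$. It is *strict sub-Gaussian white noise* if, in addition, its standard coordinates are uncorrelated and have second moment $\sigma^2$.

By Markov's inequality (Appendix A), such noise satisfies

$$P\big(\langle z,u\rangle\ge a\|u\|\big)\le \exp\Big(-\frac{a^2}{2\sigma^2}\Big)\qquad\text{for every fixed }u\ne0\text{ and }a>0.\tag{3}$$

This is the only property of $z$ that we use.

## 4. Library of Bases and Rounding

We prove a slightly stronger statement than Theorem 2. For $\lambda>1$ put

$$c_\lambda=\big(1-\lambda^{-1/2}\big)^{-2}.$$

**Theorem 3.** *Let $z$ satisfy (3), let $\lambda>1$, and suppose that*

$$\Lambda\ge 8\lambda\sigma^2\log\big(M(2M+1)\big).\tag{4}$$

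*With probability greater than $1-e/M^{j_0}$,*

$$\|\hat s^\star-s\|^2\le c_\lambda\min_{\mathcal B\in\mathcal L}\mathcal E(s,\mathcal B)\le c_\lambda\,\frac{\Lambda}{\sigma^2}\,\mathcal R^\star(s,\mathcal L).$$

*Proof.* The second inequality holds term by term, since $\Lambda\ge\sigma^2$. For the first, put $\kappa=K(s^o,s)$, which equals $\min_{\mathcal B}\mathcal E(s,\mathcal B)$ by (2). To each integer vector $k\in\mathbb Z^{\mathcal M}$ attach the deterministic quantities

$$t_k=\sum_{v:\ k_v\ne0}\big(s_v+k_v\sqrt\Lambda\,\big)\,v,\qquad D_k=\|t_k-s\|^2,\qquad |k|=\sum_v|k_v|.$$

*Step 1: rounding.* For every outcome of the noise there is a $k$ such that

$$\|y-t_k\|^2\le\mathcal E(y,\hat{\mathcal B}),\qquad D_k\ge\|\hat s^\star-s\|^2,\qquad D_k\ge\Lambda|k|.\tag{5}$$

Indeed, for each $v\in\hat{\mathcal B}$ with $y_v^2>\Lambda$, let $k_v$ be $z_v/\sqrt\Lambda$ rounded away from zero to an integer, taking $k_v=1$ if $z_v=0$. Put $k_v=0$ for all other $v\in\mathcal M$. At a retained coordinate of $\hat{\mathcal B}$,

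$$(y-t_k)_v^2=(z_v-k_v\sqrt\Lambda)^2\le\Lambda,\qquad 
(t_k-s)_v^2=\Lambda k_v^2\ge z_v^2=(\hat s^\star-s)_v^2 .$$

At a discarded coordinate, both $t_k$ and $\hat s^\star$ vanish. Summing over $\hat{\mathcal B}$ and using $k_v^2\ge|k_v|$ gives (5).

By (2), $\mathcal E(y,\hat{\mathcal B})\le K(s^o,y)$. So if $\|\hat s^\star-s\|^2>c_\lambda\kappa$, then (5) shows that the event

$$A_k=\big\{\|y-t_k\|^2\le K(s^o,y)\big\}$$

occurs for some $k$ in the deterministic set

$$F=\big\{k\in\mathbb Z^{\mathcal M}:\ D_k>c_\lambda\kappa,\ \ D_k\ge\Lambda|k|\big\}.$$

*Step 2: one grid point.* Fix $k\in F$. Substituting $y=s+z$ and expanding the squares gives

$$A_k=\big\{2\langle z,t_k-s^o\rangle\ge D_k-\kappa\big\}.$$

Since $\|s^o-s\|^2\le\kappa<D_k$, we have $0<\|t_k-s^o\|\le\sqrt{D_k}+\sqrt\kappa$. Hence on $A_k$,

$$\frac{\langle z,t_k-s^o\rangle}{\|t_k-s^o\|}\ \ge\ \frac{\sqrt{D_k}-\sqrt\kappa}{2}\ \ge\ \frac12\sqrt{\frac{D_k}{\lambda}},$$

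where the last step uses $D_k>c_\lambda\kappa$. By (3) and (4),

$$P(A_k)\le\exp\Big(-\frac{D_k}{8\lambda\sigma^2}\Big)\le M^{-D_k/\Lambda}\,(2M+1)^{-D_k/\Lambda}.\tag{6}$$

*Step 3: summation.* Every $k\in F$ satisfies $D_k\ge\Lambda j_0$. If $s^o\ne0$, this follows from $D_k>\kappa\ge\Lambda N(s^o)$. If $s^o=0$, then $D_k>\kappa=\|s\|^2$ forces $k\ne0$, so $D_k\ge\Lambda|k|\ge\Lambda$. Use $D_k\ge\Lambda j_0$ in the first factor of (6) and $D_k\ge\Lambda|k|$ in the second:

$$\sum_{k\in F}P(A_k)\le M^{-j_0}\Big(\sum_{m\in\mathbb Z}(2M+1)^{-|m|}\Big)^{M}
=M^{-j_0}\Big(1+\frac1M\Big)^M<\frac{e}{M^{j_0}}.\qquad\square$$

*Proof of Theorem 2.* The statement is vacuous for $M=1$, and its hypothesis excludes $M=2$. For $M\ge3$ we have $2+1/M\le 7/3<\sqrt{eM}$, so

$$8\log\big(M(2M+1)\big)\le 8\log\big(\sqrt e\,M^{5/2}\big)=4(1+5\log M).$$

Thus (4) holds and Theorem 3 applies. Finally $c_\lambda\le2\lambda/(\lambda-2)$, because

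$$\frac1{c_\lambda}-\frac{\lambda-2}{2\lambda}=\frac12\Big(1-\frac2{\sqrt\lambda}\Big)^2\ge0.\qquad\square$$

**Comparison of parameters.** The constant $c_\lambda$ is strictly smaller than $2\lambda/(\lambda-2)$ except at $\lambda=4$. As $\lambda\downarrow2$ it stays below $12$, while $2\lambda/(\lambda-2)$ is unbounded. As $\lambda\to\infty$ it tends to $1$ rather than $2$.

Theorem 1 also follows. For $M\ge2$,

$$\log\big(M(2M+1)\big)\le\log3+2\log M\le\big(1+\sqrt{2\log M}\big)^2,$$

so its threshold satisfies (4) with $\lambda=\lambda'^2/8$. Then $1/c_\lambda=(1-\sqrt8/\lambda')^2\ge1-8/\lambda'$, as required.

**Remark 1.** The proof in [2] carries a parameter $\beta>0$, which the theorem sets to $1$. The general case is also covered. If $M(2M+1)$ in (4) is replaced by $M^\beta(2M+1)$, the same three steps give failure probability less than $e/M^{\beta j_0}$. The threshold $\Lambda=4\lambda\sigma^2(1+(2+3\beta)\log M)$ of [2] meets the modified condition when $(2+1/M)^2\le eM^\beta$. For $M\ge2$ this follows from the assumption $1+(2+3\beta)\log M\le M^\beta$ made there, since $e(1+2\log2)>25/4$.

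## 5. Discussion

**What is removed.** After comparing the estimator with the oracle, the usual proof has three further stages:

1. It bounds the noise term by a supremum over a subspace and absorbs the error terms that this creates.
2. It proves or quotes a deviation inequality for that supremum. The tool is concentration of measure [1, 5, 7], an exponential moment of a quadratic form [2, 3, 4], or a net with a volume bound on its size [6].
3. It sums over all subspaces.

We keep the initial comparison, which is (2). Stages 1 and 2 are no longer needed: each $A_k$ says that $z$ lies in a fixed half-space, so (3) applies directly. Stage 3 becomes a geometric series. Rounding is a discretization, as a net is, but it requires no covering number and no passage from the net back to a supremum. Its whole cost is the coordinatewise check of (5).

**What is borrowed.** Identity (2) goes back to [1]. Bounding the error by exponential inequalities and summable weights on a countable set of candidates is the method of Barron and Cover [8].

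The closest work we know is that of Barron, Huang, Li and Luo [9] and of Chatterjee and Barron [10]. They pass from a continuous penalized estimator to a discrete substitute, and for $\ell^1$ penalties they use lattice weights that decay geometrically in $|k|$, as ours do. In their approach the penalty pays for both the rounding error and the weight. The treatment of the $\ell^0$ penalty in [10] still uses Gaussian integrals and a $\chi^2$ moment generating function.

Step 2 is the standard test between a distant candidate and a near one. Using distance from the truth to make a sum over candidates converge is also familiar; see Birgé [11] and Brinda and Klusowski [12].

What we have not seen elsewhere is the rounding (5): centered at the signal, directed outward, and with mesh $\sqrt\Lambda$. With this choice the penalty pays for the rounding error, and the estimation error pays for the weight.

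**The noise.** Strictness and whiteness serve only to identify the parameter $\sigma^2$ in (3) with the variance. If $\mathbb E e^{\langle u,z\rangle}\le e^{\langle Bu,u\rangle/2}$ for some nonzero positive semidefinite $B$, then Theorem 3 holds with $\sigma^2$ equal to the largest eigenvalue of $B$, and with $\mathcal R^\star$ computed from that value. Hypotheses of this kind already appear in [4, 6].

## Appendix A. The Tail Bound

Let $z$ be strict sub-Gaussian white noise. Jensen's inequality gives $\theta\,\mathbb E\langle u,z\rangle\le\theta^2\langle Bu,u\rangle/2$ for every real $\theta$, so $z$ is centered. The assumptions on its coordinates then give $B=\sigma^2I$. For a unit vector $u$ and $\theta=a/\sigma^2$, Markov's inequality yields

$$P(\langle z,u\rangle\ge a)\le e^{-\theta a}\,\mathbb E e^{\langle\theta u,z\rangle}\le e^{-\theta a+\theta^2\sigma^2/2}=e^{-a^2/(2\sigma^2)}.$$

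This is (3).

## Appendix B. The Thresholding Identity

For real $a$, the minimum over $b$ of $(b-a)^2+\Lambda\mathbf 1_{\{b\ne0\}}$ is $\min(a^2,\Lambda)$, attained at $b=0$ or $b=a$. Hence, for each basis $\mathcal B$,

$$\min_{t\in\mathbb R^n}\Big(\|t-x\|^2+\Lambda\,\#\{v\in\mathcal B:t_v\ne0\}\Big)=\mathcal E(x,\mathcal B).$$

Minimizing over the finitely many $\mathcal B\in\mathcal L$ and exchanging the two minima proves (2). It also shows that the minimizer $s^o$ exists.
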